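\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb}
\newcommand{\E}{\textbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\title{How far can accuracy be extrapolated?\\ From $k$ Gaussian classes to exponentially many}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recognition system is tested on $k$ classes and deployed on $K$. How large can $K$ be before the test stops being informative? We answer this question for the family of all generative classifiers, assuming only that the training data of a random class form a Gaussian vector. The mean and covariance are unknown, and the dimension and the law of the test data are arbitrary. The minimax error in estimating the $K$-class accuracy is of order $\min(1,\log K/\sqrt{k})$. The number of recognizable classes can be located much further out: failure on $e^{ak}$ classes can be distinguished from success on $e^{bk}$ classes if $a<(1-e^{-2b})/2$, and in general cannot be if the inequality is reversed. One estimator attains both limits and gives explicit confidence bounds. Its analysis rests on a sharp, dimension-free inequality for random sections of arbitrary sets of exponentially small Gaussian measure.
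\end{abstract}

\section{Introduction}

In multi-class problems such as face recognition, the classes used in an experiment are a small sample of those met in practice. Write $p_K$ for the expected accuracy of a classifier on $K$ randomly drawn classes. Zheng, Achanta and Benjamini [1] posed the problem of \emph{performance extrapolation}: estimate $p_K$ using data from $k<K$ classes. They studied \emph{generative} classifiers, which score each class using only the training data of that class, and proved that
\[
p_K=\E[U^{K-1}],
\]
where $U$ is the conditional probability that the true class outscores one random competitor.

Their motivating example was the fMRI study of Kay et al.\ [2], in which an experiment with 1750 images led to a prediction about $10^{9.5}$ images. Existing theory does not cover such a jump. The estimators of [1], the regression estimator of [3] and the neural estimator of [4] come without error bounds in this range, although the estimator of [3] is unbiased when the law of $U$ lies in a prescribed finite-dimensional family. The high-dimensional formula of [5] concerns the Bayes classifier with a fixed number of classes. Confidence bounds were left as an open problem in [1].

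Some assumption on the classes is unavoidable. If $K/k$ is large and a fraction $(kK)^{-1/2}$ of the classes outscore all others, then these classes are absent from the experiment but ruin the accuracy at $K$. We assume that the training data of a random class form a Gaussian vector. This holds in the standard two-covariance model of face recognition [6, 7]. We place no restriction on the dimension or the covariance, so the covariance itself generally cannot be estimated from $k$ classes. We also place no restriction on the classification function or on the test data.

The estimator is simple. If the weights $u_j$ satisfy $\sum u_j=\sum u_j^2=1$, then the combination $\sum u_jX_j$ of observed training vectors has exactly the law of the training vector of a new class. We rank each true class among these \emph{synthetic classes}. The difficulty is that the synthetic classes are strongly dependent: they all lie in the span of $k$ vectors. In section 3 we show that they nevertheless measure any set of probability $e^{-L}$ correctly, up to an error of about $L^2/k+L/\sqrt{k}$ in the exponent when $L\ll k$. They continue to detect every such set until $L$ reaches $k/2$. Section 4 turns this into estimates and confidence bounds. Section 5 shows that no method does better over all generative classifiers.

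\emph{Our contribution.}

We determine the minimax rate for $p_K$ (Theorems 4.1 and 5.1) and the exact boundary for locating the number of recognizable classes (Theorem 5.2). To our knowledge, these are the first dimension-free guarantees for extrapolation to exponentially many classes. The main tool, Theorem 3.1, also appears to be new.

Orthogonal recombination of Gaussian data is an old idea. It underlies rotation tests [8] and, when the sample size exceeds the dimension, the classical unbiased estimator of a Gaussian probability [9]. The closest predecessor of Theorem 3.1 is due to Klartag and Regev [10]. They used hypercontractivity to show that a random subspace of $\R^n$ of dimension $n/2$ measures, with small relative error, any subset of the sphere of measure at least $\exp(-cn^{1/3})$. In our setting, small relative error is impossible once $L\gg\sqrt{k}$, already for a half-space. Theorem 3.1 covers the whole exponential range and shows that half-spaces are asymptotically extremal. Its proof uses the Bou\'e--Dupuis formula [11] in the manner of Lehec [12], Brownian interpolation of the data as in Comets and Neveu [13], and a measure-valued martingale modeled on Eldan's stochastic localization [14].

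\section{Setting}

Let $(X_1,Y_1),(X_2,Y_2),\ldots$ be i.i.d.\ copies of a pair $(X,Y)$, one for each class. The \emph{template} $X_i\in\R^d$ holds the training data of class $i$, and $Y_i$ is a test observation from that class. A generative classifier is given by a known measurable \emph{classification function} $\Q(x,y)$, and assigns $y$ to the class maximizing $\Q(X_i,y)$. Counting ties as errors,
\[
p_K=\Pr\Big[\Q(X_1,Y_1)>\max_{2\le j\le K}\Q(X_j,Y_1)\Big].
\]
We observe the first $k\ge 6$ pairs. A \emph{population} is any law of $(X,Y)$ such that
\[
X\sim N(\mu,\Sigma)\quad\text{for some unknown $\mu$ and $\Sigma$.}
\]
For example, suppose that class means are Gaussian and that each observation is its class mean plus independent Gaussian noise with a common covariance. Taking $X$ to be the concatenated training examples of a class, our results then apply to QDA, Naive Bayes, nearest neighbors, cosine similarity and any fixed neural scoring function.

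For an independent copy $X'$ of $X$, define the \emph{rarity}
\[
W_i=-\log\Pr[\Q(X',Y_i)\ge\Q(X_i,Y_i)\mid X_i,Y_i]\in[0,\infty].
\]
The conditional accuracy of [1] is $U=1-e^{-W}$. Conditioning on $(X_1,Y_1)$ gives their moment formula in the form
\begin{equation}\label{eq:moment}
p_K=\E[g_K(W)],\qquad g_K(x)=(1-e^{-x})^{K-1}.
\end{equation}
Throughout, $C$ and $c$ denote positive universal constants, $\gamma$ is standard Gaussian measure on $\R^d$, and matrices carry the Frobenius inner product and norm.

\subsection{Synthetic classes}

Let $\sigma_k$ be the uniform probability measure on the sphere
\[
\Big\{u\in\R^{k-1}:\ \sum_j u_j=1,\ \sum_j u_j^2=1\Big\}.
\]
For each $i$, index the coordinates of $u$ by the classes $j\ne i$, and define the \emph{synthetic rarity}
\[
\hat W_i=-\log\sigma_k\Big\{u:\ \Q\Big(\sum_{j\ne i}u_jX_j,\,Y_i\Big)\ge\Q(X_i,Y_i)\Big\}.
\]
This statistic has no tuning parameter. For fixed $u$, the vector $\sum_{j\ne i}u_jX_j$ has law $N(\mu,\Sigma)$ and is independent of $(X_i,Y_i)$. Hence
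\begin{equation}\label{eq:unbiased}
\E[e^{-\hat W_i}\mid X_i,Y_i]=e^{-W_i}.
\end{equation}

\section{Performance extrapolation with synthetic classes}

By \eqref{eq:unbiased} and Markov's inequality, $\hat W_i$ is rarely much smaller than $W_i$. The danger lies in the other direction. The synthetic classes might miss the templates which beat the true class, and so make the classifier look too good. The following theorem bounds the probability of this event, whatever the shape of the set of such templates.

\textbf{Theorem 3.1.} \emph{Let $\sigma$ be a probability measure on the unit sphere of $\R^n$. Let $w:[0,\infty)\to(0,1)$ be nonincreasing and continuously differentiable, and suppose that
\begin{equation}\label{eq:profile}
\int\ip{e}{u}^2\,d\rho(u)\le 1-w\big(\KL(\rho\|\sigma)\big)
\end{equation}
for all unit vectors $e$ and all probability measures $\rho$ with $\KL(\rho\|\sigma)<\infty$. Put $\psi(D)=\int_0^Dw(x)\,dx$. Let $G$ be a $d\times n$ matrix of independent standard Gaussians, and let $A\subset\R^d$ be any Borel set, with $\gamma(A)=e^{-L}$. Then, whenever $\psi(D)\ge L$,
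\[
\Pr\Big[\sigma\{u:Gu\in A\}\le e^{-D}\Big]\le\exp\left(-\frac{\big(\sqrt{\psi(D)}-\sqrt{L}\big)^2}{1-w(D)}\right).
\]}

In the proof, $G$ is revealed gradually, and a distribution on $u$ is moved toward those vectors whose chance of landing in $A$ has improved. Condition \eqref{eq:profile} ensures that these chances do not all move together until much entropy has been spent.

\textbf{Proof.} The cases $L=0$ and $L=\psi(D)$ are trivial, so assume $0<L<\psi(D)$. Write $\lambda=1-w(D)$. For measurable $f:\R^d\to[0,1]$ with positive integral, put
\[
L_f=-\log\int f\,d\gamma,\qquad \hat L_f(G)=-\log\int f(Gu)\,d\sigma(u),\qquad \Phi(G)=\psi\big(\hat L_f(G)\wedge D\big).
\]
We will show that for every $\eta\in(0,1)$,
\begin{equation}\label{eq:mgf}
\log\E\exp\Big(\frac{1-\eta}{\lambda}\,\Phi(G)\Big)\le\frac{1-\eta}{\eta\lambda}\,L_f.
\end{equation}
The theorem then follows from Markov's inequality with $f=1_A$ and $\eta=\sqrt{L/\psi(D)}$, since for this choice $(1-\eta)(\psi(D)-L/\eta)=(\sqrt{\psi(D)}-\sqrt L)^2$.

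\emph{Step 1: reductions.} The quantity $\Phi$ is a bounded continuous function of $\int f(Gu)\,d\sigma\in[0,1]$. Since $Gu\sim\gamma$ for each $u$, convergence of $f$ in $L^1(\gamma)$ implies convergence of this integral in mean. We may therefore assume that $f$ is smooth, has bounded derivatives, and is bounded away from zero.

Next, partition the sphere into finitely many cells of diameter at most $\epsilon<w(D)/2$. Move the mass $\sigma_j$ of each nonnull cell to a point $u_j$ of that cell. A probability vector $(\rho_j)$ lifts to the measure $\sum_j\rho_j\,\sigma(\,\cdot\mid\text{cell }j)$, which has the same relative entropy. Hence the discrete measure satisfies \eqref{eq:profile} with $w-2\epsilon$ in place of $w$. This function is positive on $[0,D]$, the only range used below. As $f$ is continuous, \eqref{eq:mgf} passes to the limit $\epsilon\to0$ by bounded convergence. So we may also assume that $\sigma=\sum_j\sigma_j\delta_{u_j}$ is finitely supported, with all $\sigma_j>0$.

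\emph{Step 2: the variational formula.} Let $(B_t)_{0\le t\le1}$ be standard Brownian motion in $\R^{d\times n}$. The Bou\'e--Dupuis formula [11] states that for bounded measurable $F$,
\[
\log\E e^{F(B_1)}=\sup_b\E\Big[F\Big(B_1+\int_0^1b_t\,dt\Big)-\frac12\int_0^1|b_t|^2dt\Big],
\]
where $b$ ranges over progressively measurable processes with $\E\int_0^1|b_t|^2dt<\infty$. Fix such a process and put $G_t=B_t+\int_0^tb_r\,dr$. To obtain \eqref{eq:mgf}, it suffices to prove
\begin{equation}\label{eq:goal}
\eta\,\E\Phi(G_1)\le L_f+\frac{\eta\lambda}{2(1-\eta)}\,\E\int_0^1|b_t|^2dt.
\end{equation}
Let $h(t,x)=\int f(x+\sqrt{1-t}\,\xi)\,d\gamma(\xi)$, and define
\[
q_j(t)=-\log h(t,G_tu_j)\ge0,\qquad M_j(t)=\nabla_x\log h(t,G_tu_j)\,u_j^T\in\R^{d\times n}.
\]
These processes are bounded, continuous and adapted. We have $\partial_th+\frac12\Delta h=0$, and $B_tu_j$ is a standard Brownian motion in $\R^d$. It\^o's formula therefore gives
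\begin{equation}\label{eq:dq}
dq_j=-\ip{M_j}{dB}+\Big(\tfrac12|M_j|^2-\ip{M_j}{b}\Big)dt,\qquad q_j(0)=L_f.
\end{equation}

\emph{Step 3: a distribution on the vectors $u_j$.} For a probability vector $\rho$, write
\[
H=\sum_j\rho_j\log\frac{\rho_j}{\sigma_j},\qquad \bar M=\sum_j\rho_jM_j,\qquad V=\sum_j\rho_j|M_j|^2,\qquad \alpha=\frac1{\eta\,w(H\wedge D)}.
\]
Let $\rho(t)$ solve
\begin{equation}\label{eq:drho}
d\rho_j=\alpha\rho_j\ip{M_j-\bar M}{dB},\qquad\rho_j(0)=\sigma_j.
\end{equation}
To construct it, set $\rho_j=\sigma_je^{z_j}/\sum_l\sigma_le^{z_l}$ and solve
\[
dz_j=\alpha\ip{M_j-\bar M}{dB}-\tfrac12\alpha^2|M_j-\bar M|^2dt,\qquad z_j(0)=0.
\]
The $M_j$ do not depend on $z$, and $\rho$ and $H$ have bounded gradients in $z$. So the coefficients are bounded and uniformly Lipschitz in $z$, and a strong solution exists. By It\^o's formula $\sum_l\sigma_le^{z_l}$ stays equal to one, and \eqref{eq:drho} holds.

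Let $\tau=\inf\{t:H_t\ge D\}\wedge1$. For any matrix $N$, the Cauchy--Schwarz inequality and \eqref{eq:profile}, applied to each row of $N$, give
\[
\ip{\bar M}{N}^2\le V\sum_j\rho_j|Nu_j|^2\le V\,(1-w(H))\,|N|^2.
\]
Taking $N=\bar M$ shows that for $t\le\tau$,
\begin{equation}\label{eq:overlap}
|\bar M|^2\le(1-w(H))V\le\lambda V,\qquad\text{and hence}\qquad\alpha\,(V-|\bar M|^2)\ge V/\eta.
\end{equation}

\emph{Step 4: a potential function.} Consider
\[
P_t=\sum_j\rho_j(t)q_j(t)+\eta\,\psi(H_t),\qquad P_0=L_f.
\]
By \eqref{eq:dq}, \eqref{eq:drho} and the product rule, the drift of $\sum_j\rho_jq_j$ is
\[
\tfrac12V-\ip{\bar M}{b}-\alpha(V-|\bar M|^2),
\]
where the last term is the cross variation. The drift of $H$ is $\frac12\alpha^2(V-|\bar M|^2)$. Since $\psi'=w$ and $\psi''\le0$, the drift of $\eta\psi(H)$ before time $\tau$ is at most $\frac12\alpha(V-|\bar M|^2)$. By \eqref{eq:overlap}, the drift of $P$ before time $\tau$ is therefore at most
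\[
\tfrac12V-\tfrac12\alpha(V-|\bar M|^2)+|\bar M||b|
\le-\frac{1-\eta}{2\eta}V+\sqrt{\lambda V}\,|b|
\le\frac{\eta\lambda}{2(1-\eta)}|b|^2.
\]
The stochastic integrals have bounded integrands, so $\E P_\tau$ is at most the right side of \eqref{eq:goal}.

It remains to check that $P_\tau\ge\eta\Phi(G_1)$. If $H_\tau=D$, this holds because $q_j\ge0$ and $\Phi\le\psi(D)$. Otherwise $\tau=1$ and $H_1<D$, and Jensen's inequality gives
\[
\hat L_f(G_1)=-\log\sum_j\sigma_je^{-q_j(1)}\le\sum_j\rho_j(1)q_j(1)+H_1.
\]
The function $x\mapsto\eta\psi(x\wedge D)$ is nondecreasing and 1-Lipschitz, so again $\eta\Phi(G_1)\le P_1$. This proves \eqref{eq:goal}. $\Box$

\subsection{Properties of the synthetic rarity}

From now on we take
\[
w(D)=\exp\Big(-\frac{2D+\log(ek)}{k-5}\Big),\qquad\psi(D)=\int_0^Dw(x)\,dx=\frac{k-5}{2}\big(w(0)-w(D)\big).
\]

\textbf{Lemma 3.2.} \emph{The measure $\sigma_k$ satisfies \eqref{eq:profile} with this $w$.}

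\textbf{Proof.} Let $n=k-1$ and write $u=\mathbf 1/n+\sqrt{1-1/n}\,x$. Under $\sigma_k$, the vector $x$ is uniform on the unit sphere of the $(k-2)$-dimensional space $\mathbf 1^\perp$. Given a unit vector $e$, let $e'\in\mathbf 1^\perp$ be a unit vector parallel to its projection on that space, and put $y=\ip{e'}{x}$. By the Cauchy--Schwarz inequality, $\ip eu^2\le1/n+(1-1/n)y^2$.

Under $\sigma_k$, the density of $y$ on $[-1,1]$ is $c_k(1-y^2)^{(k-5)/2}$, where
\[
2c_k=\frac{2\,\Gamma(\frac{k-2}2)}{\sqrt\pi\,\Gamma(\frac{k-3}2)}\le\sqrt k.
\]
Let $H=\KL(\rho\|\sigma_k)$. Apply the entropy inequality $\int\phi\,d\rho\le H+\log\int e^\phi d\sigma_k$ to $\phi=-\frac{k-5}2\log(1-y^2)$. With Jensen's inequality, this gives
\[
-\log\Big(1-\int y^2d\rho\Big)\le\frac{2H+\log k}{k-5}.
\]
The claim follows because $1-1/n\ge e^{-1/(k-5)}$. $\Box$

For $s>0$ and $D\in[0,\infty]$, define
\[
\ell_s(D)=\Big(\sqrt{\psi(D)}-\sqrt{s(1-w(D))}\Big)_+^2,\qquad\qquad\Psi(D)=\frac k2\big(1-e^{-2D/k}\big).
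\]
The first function converts a synthetic rarity into a lower confidence bound for the true rarity. The second is its leading term.

\textbf{Theorem 3.3.} \emph{For every population, every $\Q$ and every $s>0$, each of the two inequalities
\begin{equation}\label{eq:sandwich}
\ell_s(\hat W_i)\le W_i\le\hat W_i+s
\end{equation}
holds with probability at least $1-e^{-s}$, conditionally on $(X_i,Y_i)$. The function $\ell_s$ is nondecreasing, and for $s\ge1$,
\begin{equation}\label{eq:leading}
\ell_s(D)\ge\Psi(D)-C\sqrt s\,\Big(1+\frac{\Psi(D)}{\sqrt k}\Big).
\end{equation}}

\textbf{Proof.} We have
\begin{equation}\label{eq:wpsi}
1-w(D)=1-w(0)+\frac{2\psi(D)}{k-5}.
\end{equation}
Thus $(1-w)/\psi$ is decreasing, and $\ell_s=\psi\cdot(1-\sqrt{s(1-w)/\psi})_+^2$ is nondecreasing. It is also continuous, with $\ell_s(0)=0$.

Condition on $(X_i,Y_i)$. If $W_i$ is $0$ or $\infty$, then $\hat W_i=W_i$ almost surely by \eqref{eq:unbiased}, and \eqref{eq:sandwich} holds. Otherwise, the upper inequality follows from \eqref{eq:unbiased} and Markov's inequality.

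The lower inequality is automatic if $W_i\ge\ell_s(\infty)$. If not, choose a finite $D$ with $\ell_s(D)=W_i$, so that $\sqrt{\psi(D)}-\sqrt{W_i}=\sqrt{s(1-w(D))}$. Represent the other templates as $\mu+\Sigma^{1/2}G_j$, where the $G_j$ are the columns of a standard Gaussian matrix $G$. Since $\sum u_j=1$, the synthetic template is $\mu+\Sigma^{1/2}Gu$. Theorem 3.1, applied to
\[
A=\{\xi:\ \Q(\mu+\Sigma^{1/2}\xi,\,Y_i)\ge\Q(X_i,Y_i)\},
\]
shows that $\hat W_i\ge D$ has probability at most $e^{-s}$. Outside this event, $\ell_s(\hat W_i)\le W_i$.

Finally, $w(0)(1-5/k)\Psi\le\psi\le\Psi$ and $1-w(0)\le C\log k/k$. Together with \eqref{eq:wpsi}, these give $\Psi-\psi\le C\Psi/\sqrt k$ and $\psi(1-w)\le C(1+\Psi/\sqrt k)^2$. Now \eqref{eq:leading} follows from $\ell_s\ge\psi-2\sqrt{s\psi(1-w)}$. $\Box$

The leading term $\Psi$ is attained by linear classification functions. If $A$ is a half-space of measure $e^{-ak}$ with $a<1/2$, then $\{u:Gu\in A\}$ is a spherical cap, of measure $(1-2a)^{k/2+o(k)}$ with probability tending to one. If $a>1/2$, it is empty with probability tending to one.

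The bound is informative at realistic sizes. Take $k=1750$ and $s=3$. If a fraction $10^{-9.5}$ of the synthetic classes beat the true class, then $\ell_s(\hat W_i)>18.8$. So, with 95\% confidence, a fraction less than $10^{-8.1}$ of the real classes beat it.

\section{Estimation}

\subsection{Point estimation}

Substituting synthetic rarities into \eqref{eq:moment} gives the estimator
\[
\hat p_K=\frac1k\sum_{i=1}^kg_K(\hat W_i).
\]
It is the expected accuracy on the observed test points when each faces $K-1$ independently drawn synthetic competitors.

\textbf{Theorem 4.1.} \emph{For every dimension, population and classification function, and all $K\ge k$,
\[
\E|\hat p_K-p_K|\le C\,\frac{\log K}{\sqrt k}.
\]}

\textbf{Proof.} The average of the i.i.d.\ variables $g_K(W_i)$ differs from $p_K$ by at most $1/(2\sqrt k)$ in mean. It remains to bound $\E|g_K(\hat W_i)-g_K(W_i)|$. Condition on $(X_i,Y_i)$ and drop the index. If $W=\infty$ the difference vanishes, so assume $W<\infty$.

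The ratio $R=e^{W-\hat W}$ has mean one, so
\[
\E|R-1|=2\E(1-R)_+\le2\int_0^1\Pr[\hat W\ge W+x]\,dx.
\]
Put $\delta=(W+1)(1-w(W+1))$, so that $\delta\le C(W+\log k)^2/k$. For $D=W+x$ with $x\in[0,1]$, we have $\psi(D)\ge Dw(D)\ge D-\delta$ and $\psi(D)(1-w(D))\le\delta$. If also $x\ge\delta$, Theorem 3.1 gives
\[
\Pr[\hat W\ge D]\le\exp\Big(-\frac{(\psi(D)-W)^2}{4\psi(D)(1-w(D))}\Big)\le\exp\Big(-\frac{(x-\delta)^2}{4\delta}\Big).
\]
Hence
\[
\E|R-1|\le2\min(1,\delta+\sqrt{\pi\delta})\le C\,\frac{W+\log k}{\sqrt k}.
\]
The function $g_K(x)$ takes values in $[0,1]$, is 1-Lipschitz in $x$, and is $K$-Lipschitz in $e^{-x}$. Since $\min(1,|\log R|)\le2|R-1|$,
\[
|g_K(\hat W)-g_K(W)|\le\min(2,Ke^{-W})\,|R-1|.
\]
To finish, note that $\min(2,Ke^{-W})(W+\log k)\le4\log K$ for all $W\ge0$. $\Box$

\subsection{Confidence bounds}

Theorem 3.3 also gives a confidence band for the entire accuracy curve, with no restriction on $K$ and no unspecified constants.

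\textbf{Theorem 4.2.} \emph{Fix $s>0$ and $\beta\in(0,1)$, and put $\epsilon=4e^{-s}/\beta+\sqrt{\log(4/\beta)/(2k)}$. With probability at least $1-\beta$, simultaneously for all $K\ge2$,
\[
\frac1k\sum_{i=1}^kg_K\big(\ell_s(\hat W_i)\big)-\epsilon\ \le\ p_K\ \le\ \frac1k\sum_{i=1}^kg_K\big(\hat W_i+s\big)+\epsilon.
\]}

\textbf{Proof.} The expected fraction of indices violating \eqref{eq:sandwich} is at most $2e^{-s}$. By Markov's inequality, this fraction is at most $4e^{-s}/\beta$ with probability at least $1-\beta/2$. By the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant [15], the empirical distribution function of the $W_i$ is uniformly within $\sqrt{\log(4/\beta)/(2k)}$ of the true one, with probability at least $1-\beta/2$. Each $g_K$ increases from $0$ to $1$, so the claim follows from \eqref{eq:moment}. $\Box$

\section{Optimality results}

The lower bounds in this section apply to procedures which know $\Q$ and see all of the data. The first two use the following construction. Let $Y=X$, with $X$ a nondegenerate Gaussian vector, and for a set $A\subset\R^d$ let
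\[
\Q_A(x,y)=\begin{cases}-|x-y|&\text{if }x\notin A,\\ +|x-y|&\text{if }x\in A.\end{cases}
\]
The true class has score zero, and almost surely a competitor beats it exactly when its template lies in $A$. Thus
\begin{equation}\label{eq:pA}
p_K=(1-\Pr[X\in A])^{K-1}.
\end{equation}
We also use two standard facts about $T(t)=\Pr[|N(0,1)|>t]$ for $t\ge0$: the function $e^{t^2/2}T(t)$ is decreasing, and it lies between $c/(1+t)$ and $1$.

\textbf{Theorem 5.1.} \emph{For all $K\ge k$ there is a classification function for which every estimator $\tilde p$ satisfies
\[
\sup_{\text{populations}}\E|\tilde p-p_K|\ge c\,\min\Big(1,\frac{\log K}{\sqrt k}\Big).
\]}

\textbf{Proof.} Take $d=1$ and $A=\{|x|>t\}$, where $T(t)=1/(2K)$. Then $t^2\ge c\log K$. If $X\sim N(0,\omega)$ with $\omega\ge1$, then
\[
\Pr[X\in A]=T(t/\sqrt\omega)\ge\frac1{2K}\,e^{(1-1/\omega)t^2/2}.
\]
By continuity, some $\omega\in[1,1+k^{-1/2}]$ makes this probability equal to $(1+\epsilon)/(2K)$, where $\epsilon=c\min(1,\log K/\sqrt k)\le1$. By \eqref{eq:pA}, the values of $p_K$ under $N(0,1)$ and $N(0,\omega)$ differ by at least $c\epsilon$. The relative entropy between the two samples is $\frac k2(\omega-1-\log\omega)\le1/4$. Le Cam's two-point inequality completes the proof. $\Box$

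The same construction shows that the ranks of the true classes among the observed classes, on which the estimators of [1, 3] are based, do not suffice. Let $K/k\to\infty$, and choose two variances for which $\Pr[X\in A]$ equals $(kK)^{-1/2}$ and $K^{-2}$. In both cases every true class ranks first with probability tending to one. Yet $p_K\to0$ in the first case and $p_K\to1$ in the second.

When $\log K\gg\sqrt k$, the accuracy at one prescribed $K$ is out of reach, but we can still ask where the accuracy curve falls. Given $2\le K_0<K_1$, call a population \emph{hard} if $p_{K_0}\le1/3$, and \emph{easy} if $p_{K_1}\ge2/3$. The \emph{error} of a test between these hypotheses is the sum of its two worst-case error probabilities.

\textbf{Theorem 5.2.} \emph{Let $k\to\infty$, let $K_0<K_1$ depend on $k$ in any way, and put
\[
z=\frac{\Psi(\log K_1)-\log K_0}{1+\Psi(\log K_1)/\sqrt k},\qquad\text{where}\quad\Psi(\log K_1)=\frac k2\Big(1-K_1^{-2/k}\Big).
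\]
(i) If $z\to+\infty$, there is a test based on $\hat W_1,\ldots,\hat W_k$ whose error tends to zero, uniformly over all dimensions and classification functions.}

\emph{(ii) If $z\to-\infty$, there are dimensions and classification functions for which every test has error at least $1-o(1)$.}

\textbf{Proof.} Write $L=\log K_0$, $D=\log K_1$ and $\Psi=\Psi(D)$.

(i) Let $s=\sqrt z$. Since $D\ge\Psi\ge z$, we have $D\ge2s$ eventually. Declare the population easy if more than half of the $\hat W_i$ are at least $D-2s$. By Theorem 3.3, with probability $1-o(1)$, all but a fraction $o(1)$ of the indices satisfy \eqref{eq:sandwich}. Call these indices good.

For $x<D-s$ we have $g_{K_1}(x)\le\exp(-e^s/2)$. An easy population therefore has $\Pr[W\ge D-s]\ge2/3-o(1)$. Every good index with $W_i\ge D-s$ has $\hat W_i\ge D-2s$.

For $x>L+s$ we have $g_{K_0}(x)\ge1-e^{-s}$. A hard population therefore has $\Pr[W>L+s]\le1/3+o(1)$. The function $\Psi(\cdot)$ is increasing and 1-Lipschitz. So by \eqref{eq:leading}, for large $k$ every good index with $\hat W_i\ge D-2s$ has
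\[
W_i\ge\ell_s(D-2s)\ge\Psi-2s-C\sqrt s\,(1+\Psi/\sqrt k)>L+s.
\]
In both cases, Chebyshev's inequality for the i.i.d.\ variables $W_i$ shows that the test is correct with probability $1-o(1)$, uniformly.

(ii) We hide one direction of increased variance among many candidates. For large $k$ we have $|z|\le L-\Psi\le D-\Psi\le D^2/k$. Hence $D/\sqrt k\to\infty$, and so $\Psi/\sqrt k\to\infty$. Put
\[
s=\min(|z|,k)^{1/4},\qquad\omega=e^{2D/k},
\]
so that $\omega\Psi=\frac k2(\omega-1)$, and define
\[
m=\frac k2(\omega-1-\log\omega)=\omega\Psi-D,\qquad v=(\omega-1)\sqrt{k/2}=\frac{\sqrt2\,\omega\Psi}{\sqrt k},\qquad J=\lceil e^{m+2sv}\rceil.
\]
Both $s$ and $v$ tend to infinity. Choose unit vectors $e_1,\ldots,e_J\in\R^d$ with $|\ip{e_i}{e_j}|\le1/(sv)$ for $i\ne j$. By Hoeffding's inequality, normalized random sign vectors have this property with positive probability once $d>4s^2v^2\log J$. In particular, $d$ can be polynomial in $k$ when $D=O(k)$. Let $P_0=N(0,I)$ and $P_j=N(0,I+(\omega-1)e_je_j^T)$ for $1\le j\le J$.

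\emph{The samples are indistinguishable.} We use the truncated second moment method (see [16]). Let $R_j$ be the likelihood ratio of $k$ templates under $P_j$ against $P_0$. Under $P_j$, the variable $\log R_j$ has mean $m$ and standard deviation $v$. Put $\tilde R_j=R_j\,1\{\log R_j\le m+sv\}$. By Chebyshev's inequality under $P_j$, and by the truncation,
\[
\E_0(R_j-\tilde R_j)\le s^{-2},\qquad\E_0\tilde R_j^2\le e^{m+sv}.
\]
For $i\ne j$, a two-dimensional Gaussian integral gives
\[
\E_0\tilde R_i\tilde R_j\le\E_0R_iR_j=\big(1-(\omega-1)^2\ip{e_i}{e_j}^2\big)^{-k/2}\le\Big(1-\frac2{ks^2}\Big)^{-k/2}=1+o(1).
\]
So $J^{-1}\sum_j\tilde R_j$ has mean $1-o(1)$ and second moment at most $e^{-sv}+1+o(1)$. It follows that $\E_0|J^{-1}\sum_jR_j-1|\to0$. That is, the total variation distance between $P_0^{\otimes k}$ and $J^{-1}\sum_jP_j^{\otimes k}$ tends to zero.

\emph{The accuracies differ.} Let $L'=\Psi(1+4s/\sqrt k)$, so that $L-L'\to\infty$ and $L'\le3k$. Choose $t$ with $T(t)=e^{-L'}$. Then $t^2/2\ge L'-C\log k$. Use the classification function $\Q_A$ with
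\[
A=\Big\{x:\ \max_j|\ip{e_j}{x}|>t\sqrt\omega\Big\}.
\]
For $j\ge1$ we have $K_0P_j(A)\ge e^{L-L'}\to\infty$. By \eqref{eq:pA}, $p_{K_0}\to0$, so these populations are hard. On the other hand, $P_0(A)\le J\,T(t\sqrt\omega)\le Je^{-L'-(\omega-1)t^2/2}$, and so
\begin{align*}
-\log P_0(A)&\ge\omega L'-C(\omega-1)\log k-m-2sv-\log2\\
&\ge D+(2\sqrt2-2)\,sv-Cv\,\frac{\log k}{\sqrt k}-\log2.
\end{align*}
Thus $K_1P_0(A)\to0$ and $p_{K_1}\to1$, so $P_0$ is easy. $\Box$

Three special cases describe what $k$ classes reveal.
\begin{itemize}
\item If the accuracy falls near $K$, where $\sqrt k\ll\log K\ll k$, the optimal resolution in $\log K$ is $(1+o(1))(\log K)^2/k$. The relative error in $\log K$ therefore tends to zero.
\item For $K_0=e^{ak}$ and $K_1=e^{bk}$, the boundary between possible and impossible is $a=(1-e^{-2b})/2$.
\item For $K_0\ge e^{(1/2+\epsilon)k}$, no value of $K_1$ is large enough. Thus $e^{k/2}$ is, to exponential order, the limit of extrapolation for the family of generative classifiers.
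\end{itemize}

The classification function $\Q_A$ was designed to be difficult. Our last result shows that, up to a logarithmic factor in the exponent, the same barrier applies to the Bayes classifier in the simplest Gaussian model. It is related to the impossibility of estimating a log-determinant when the dimension exceeds the sample size [17].

\textbf{Theorem 5.3.} \emph{Let $d=k^2$ and $\Q(x,y)=-|x-y|$. Restrict to populations in which $X\sim N(0,\Sigma)$ and $Y-X\sim N(0,I)$ is independent of $X$. For $K_0=k^{4k}$ and $K_1=\lfloor e^{k^2/4}\rfloor$, every test between hard and easy populations has error at least $1-o(1)$.}

\textbf{Proof.} Let $\Sigma_0$ and $\Sigma_1$ each have $k+4$ eigenvalues equal to $k^4$. Let the remaining eigenvalues be $0$ for $\Sigma_0$ and $1$ for $\Sigma_1$.

Put $\iota(x,y)=\log(p(y|x)/p(y))$. For fixed $y$, this ranks templates in the same order as $\Q$. The variable $\iota=\iota(X,Y)$ has mean $\frac12\log\det(I+\Sigma)$ and variance $\tr(\Sigma(I+\Sigma)^{-1})\le\operatorname{rank}\Sigma$. We use the standard coding bounds (see [18])
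\[
\E(1-Ke^{-\iota})_+\le p_K\le\Pr[\iota>r]+e^r/K\qquad(r\in\R).
\]
The first holds because $\E e^{\iota(X',y)}=1$, which gives $W\ge\iota$ by Markov's inequality. The second follows by changing to the measure under which $Y$ is independent of all $K$ templates. Under $\Sigma_0$ the mean of $\iota$ is $(2+o(1))k\log k$, and taking $r=3k\log k$ gives $p_{K_0}\to0$. Under $\Sigma_1$ the mean is at least $\frac12k^2\log2$, so $p_{K_1}\to1$.

Now rotate each population by a Haar-distributed orthogonal matrix, which leaves its accuracies unchanged. Given the $k\times k$ Gram matrix of the templates, the data then have the same conditional law under both hypotheses. After division by $k^4$, this Gram matrix is distributed as $S$ under $\Sigma_0$ and as $S+k^{-4}S'$ under $\Sigma_1$. Here $S$ and $S'$ are independent standard Wishart matrices, with $k+4$ and $d-k-4$ degrees of freedom.

The density of $S$ is proportional to $\det(S)^{3/2}e^{-\tr S/2}$. Extended by zero, it is continuously differentiable on the symmetric matrices. Also $\E S^{-1}=I/3$. For fixed $N\succeq0$, integrating the derivative of the density along $N$ gives
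\[
\operatorname{TV}(S,S+N)\le\tfrac12\E\big|\tfrac32\tr(S^{-1}N)-\tfrac12\tr N\big|\le\tfrac12\tr N.
\]
The two laws of the data are therefore within total variation distance $\E\tr S'/(2k^4)\le1/(2k)$. $\Box$

\section{Discussion}

For Gaussian templates, extrapolations of the size made by Kay et al.\ can be given finite-sample guarantees, for any generative classifier and without estimating a covariance matrix. The gain comes from evaluating the classifier on new inputs built from the observed classes.

The Gaussian assumption concerns events of probability about $1/K$, and $k$ classes cannot verify it at that level. The bounds do tolerate small departures from it. Suppose the law of $X$ has density between $e^{-\epsilon}$ and $e^{\epsilon}$ with respect to a Gaussian law. A change of measure then shows that \eqref{eq:sandwich}, widened by $\epsilon$ at each end, fails with probability at most $2e^{\epsilon k-s}$.

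Our results concern the information in the data, and we have reported no experiments. Computing $\hat W_i$ is a rare-event integration problem on a sphere. For a linear classification function it reduces to a beta tail probability. In general, plain Monte Carlo needs on the order of $K$ score evaluations per test point, though no further data.

The boundary in Theorem 5.2 is exact for the family of all generative classifiers, and a particular classifier may allow more. For nearest neighbors, Theorems 5.2 and 5.3 place the logarithm of the limit between orders $k$ and $k\log k$. Closing that gap, and treating classifiers trained jointly on all classes, remain open problems.

\section*{References}
\small

[1] Zheng, C. Y., Achanta, R., \& Benjamini, Y. (2016). ``How many faces can be recognized? Performance extrapolation for multi-class classification.'' arXiv:1606.05228.

[2] Kay, K. N., Naselaris, T., Prenger, R. J., \& Gallant, J. L. (2008). ``Identifying natural images from human brain activity.'' \emph{Nature}, 452, 352--355.

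[3] Zheng, C., Achanta, R., \& Benjamini, Y. (2018). ``Extrapolating expected accuracies for large multi-class problems.'' \emph{Journal of Machine Learning Research}, 19. arXiv:1712.09713.

[4] Slavutsky, Y., \& Benjamini, Y. (2021). ``Predicting classification accuracy when adding new unobserved classes.'' \emph{ICLR}. arXiv:2010.15011.

[5] Zheng, C. Y., \& Benjamini, Y. (2016). ``Estimating mutual information in high dimensions via classification error.'' arXiv:1606.05229.

[6] Ioffe, S. (2006). ``Probabilistic linear discriminant analysis.'' \emph{ECCV}, 531--542.

[7] Prince, S. J. D., \& Elder, J. H. (2007). ``Probabilistic linear discriminant analysis for inferences about identity.'' \emph{ICCV}.

[8] Langsrud, \O. (2005). ``Rotation tests.'' \emph{Statistics and Computing}, 15, 53--60.

[9] Ghurye, S. G., \& Olkin, I. (1969). ``Unbiased estimation of some multivariate probability densities and related functions.'' \emph{Annals of Mathematical Statistics}, 40, 1261--1271.

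[10] Klartag, B., \& Regev, O. (2011). ``Quantum one-way communication can be exponentially stronger than classical communication.'' \emph{STOC}, 31--40.

[11] Bou\'e, M., \& Dupuis, P. (1998). ``A variational representation for certain functionals of Brownian motion.'' \emph{Annals of Probability}, 26, 1641--1659.

[12] Lehec, J. (2013). ``Representation formula for the entropy and functional inequalities.'' \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 49, 885--899.

[13] Comets, F., \& Neveu, J. (1995). ``The Sherrington--Kirkpatrick model of spin glasses and stochastic calculus: the high temperature case.'' \emph{Communications in Mathematical Physics}, 166, 549--564.

[14] Eldan, R. (2013). ``Thin shell implies spectral gap up to polylog via a stochastic localization scheme.'' \emph{Geometric and Functional Analysis}, 23, 532--569.

[15] Massart, P. (1990). ``The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.'' \emph{Annals of Probability}, 18, 1269--1283.

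[16] Ingster, Yu. I., \& Suslina, I. A. (2003). \emph{Nonparametric goodness-of-fit testing under Gaussian models.} Springer.

[17] Cai, T. T., Liang, T., \& Zhou, H. H. (2015). ``Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions.'' \emph{Journal of Multivariate Analysis}, 137, 161--172.

[18] Verd\'u, S., \& Han, T. S. (1994). ``A general formula for channel capacity.'' \emph{IEEE Transactions on Information Theory}, 40, 1147--1157.

\end{document}
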